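# A sharp threshold for the viscosity subgradient extragradient algorithm in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma gave a self-adaptive subgradient extragradient algorithm with a constant anchor for monotone variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces. In Hilbert spaces such an anchor can be replaced by any contraction. We determine how far this extends to Ma's setting, under the usual conditions on the parameters. Let Λ be the supremum of the Lipschitz constants of the generalized projections of the space. If kΛ < 1, then for every k-contraction the iterates converge strongly to a limit independent of the starting point. If kΛ > 1, this statement is false. If in addition the dimension is at least three and the norm is C² away from the origin, there is a problem on which no trajectory converges, even weakly. Thus all contractions are admissible only in Hilbert spaces, and no k > 0 is safe unless the space is isomorphic to a Hilbert space. In ℓ_p and L_p[0,1], 1 < p < 2, the worst asymptotic oscillation for normalized data has exact order k^{(p−1)/(2−p)} as k → 0.

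**MSC:** 47J20; 47J25; 46B20; 46C15

**Keywords:** Variational inequalities; Subgradient extragradient method; Viscosity approximation; Generalized projection; Counterexample

## 1 Introduction

The subgradient extragradient method of Censor, Gibali and Reich [1] solves monotone variational inequalities with one projection onto the feasible set per iteration. Strong convergence is obtained by pulling each iterate slightly towards an anchor. In Hilbert spaces, Kraikaew and Saejung [2] used a constant anchor. Shehu and Iyiola [3] used Moudafi's viscosity anchor f(x_n), where f is an arbitrary contraction [4]. Cai et al. [5] treated the constant anchor in Banach spaces, and Ma [6] removed the need to know the Lipschitz constant. Ma recalls the viscosity method of [3] as a predecessor, but keeps the anchor constant.

It is natural to expect that the contraction can be restored. For nonexpansive mappings, Xu [7] proved viscosity convergence in uniformly smooth spaces, and Suzuki [8] showed that it follows from convergence with a constant anchor. In this paper we show that the expectation fails for the algorithm of [6], and we locate the point at which it fails. The spaces considered are 2-uniformly convex and uniformly smooth, and Λ is the constant defined in (7).

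- For kΛ < 1, the viscosity theorem holds for all k-contractions (Theorem 1). For kΛ > 1 it fails, in every such space (Theorem 2).
- For C² norms in dimension at least three, kΛ > 1 allows every trajectory to diverge. In L_p with 1 < p < 2, this happens for every k > 0, already in dimension two (Theorem 3).
- In L_p with 1 < p < 2 and k ≤ 1/2, the asymptotic oscillation is O(k^{(p−1)/(2−p)}) for normalized data (Theorem 4). This order is attained in ℓ_p and L_p[0,1], by a contraction for which the point that the method should select does not exist (Example 4.2).

The closest geometric results known to us are the following. Phelps [9] characterized Hilbert spaces of dimension at least three by nonexpansiveness of metric projections. Alber [10] gave continuity estimates for generalized projections. Borchard and Wachsmuth [11] showed that Lipschitz strongly monotone operators exist only on spaces isomorphic to Hilbert spaces. None of these concerns the viscosity iteration, and we know of no earlier threshold or divergence result for it in this setting.

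Section 2 collects the tools. Section 3 contains the theorems, and Sect. 4 gives two examples.

## 2 Mathematical preliminaries

Throughout, X ≠ {0} is a real 2-uniformly convex and uniformly smooth Banach space. Its normalized duality mapping J is the derivative of ½‖·‖². It is a bijection onto X*, it is uniformly continuous on bounded sets, and J(tx) = tJx for real t. A *k-contraction* is a map f : X → X with Lipschitz constant at most k ∈ (0,1).

For a nonempty closed convex set C and F : X → X*, let S be the set of solutions of

$$x\in C,\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

As in [6], put

$$V(\xi,y)=\|\xi\|^2-2\langle\xi,y\rangle+\|y\|^2,\qquad \varphi(x,y)=V(Jx,y).$$

The function V is convex in ξ, and $(\|\xi\|-\|y\|)^2\le V(\xi,y)\le(\|\xi\|+\|y\|)^2$. Let c ∈ (0,1] be the largest constant such that

$$\varphi(x,y)\ge c\|x-y\|^2\quad\forall x,y\in X. \tag{2}$$

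Its positivity is [6, Lemma 2]. In L_p with 1 < p < 2 one has c ≥ p − 1 [12]. Direct expansion gives

$$\varphi(x,u)=\varphi(x,z)+\varphi(z,u)+2\langle Jz-Jx,u-z\rangle. \tag{3}$$

Taking u = x, we obtain

$$\langle Jx-Jy,x-y\rangle\ge\max\{c\|x-y\|^2,\ \tfrac12\varphi(x,y)\}. \tag{4}$$

For a nonempty closed convex set K, the generalized projection $P_K\xi$ is the minimizer of V(ξ,·) on K. We write $\Pi_K=P_K\circ J$.

**Lemma 1** ([10]) *We have $z=P_K\xi$ if and only if z ∈ K and ⟨ξ − Jz, y − z⟩ ≤ 0 for all y ∈ K.*

Consequently, if $x=P_K\xi$ and $y=P_K\xi'$, then

$$\langle Jx-Jy,x-y\rangle\le\langle\xi-\xi',x-y\rangle. \tag{5}$$

By (4), $P_K$ and $J^{-1}=P_X$ are (1/c)-Lipschitz.

**Lemma 2** (Minty [13]) *If F is continuous and monotone on C, then S is the closed convex set of those x ∈ C for which ⟨F(y), y − x⟩ ≥ 0 for all y ∈ C.*

**Lemma 3** ([11, Theorem 2.6]) *A Banach space that has a Lipschitz, strongly monotone operator into its dual is isomorphic to a Hilbert space.*

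**Lemma 4** (Benyamini and Sternfeld [14]) *In an infinite-dimensional normed space there is a Lipschitz retraction of the unit ball onto the unit sphere.*

In a Hilbert space, the viscosity method selects the unique point u with

$$u=\Pi_S f(u). \tag{6}$$

This suggests the following constant.

**Definition 1** With K ranging over the nonempty closed convex subsets of X, let

$$\Lambda=\sup_K\ \sup_{a\ne b}\frac{\|\Pi_Ka-\Pi_Kb\|}{\|a-b\|}\in[1,\infty]. \tag{7}$$

## 3 Main results

**Assumption 1**

(a) C ⊂ X is nonempty, closed and convex. The operator F is monotone on C and L-Lipschitz on X, and S ≠ ∅.

(b) λ₀ > 0, 0 < μ < c, α_n ∈ (0,1), α_n → 0 and Σα_n = ∞.

(c) f is a k-contraction.

The source [6] allows μ ∈ (0,1). We take μ < c because the estimate following its inequality (19) absorbs squared norms into φ through (2).

**Algorithm B**

(Step 0) Choose x₀ ∈ X.

(Step 1) Compute $y_n=P_C(Jx_n-\lambda_nF(x_n))$.

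(Step 2) With $T_n=\{x:\langle Jx_n-\lambda_nF(x_n)-Jy_n,x-y_n\rangle\le0\}$, compute

$$z_n=P_{T_n}(Jx_n-\lambda_nF(y_n)),\qquad x_{n+1}=J^{-1}\big(\alpha_nJf(x_n)+(1-\alpha_n)Jz_n\big).$$

(Step 3) With $d_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2$, put

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu d_n}{2\langle F(x_n)-F(y_n),z_n-y_n\rangle}\Big\}$$

if the denominator is positive, and λ_{n+1} = λ_n otherwise. Return to Step 1.

For f ≡ x₀ this is Algorithm A of [6]. We omit its stopping test, since the aim is now to select a particular solution. The denominator in Step 3 is at most Ld_n, so λ_n is nonincreasing and at least min{λ₀, μ/L}.

The condition kΛ < 1 makes $\Pi_Sf$ a contraction. This alone does not control Algorithm B, which averages in X* instead of iterating $\Pi_Sf$. The next lemma supplies the link, by showing that Λ is also the best constant in a monotonicity inequality.

**Lemma 5** *For 0 < M < ∞, we have Λ ≤ M if and only if*

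$$\langle Ja-Jb,x-y\rangle\,\|x-y\|\le M\|a-b\|\,\langle Jx-Jy,x-y\rangle\qquad\forall a,b,x,y\in X. \tag{8}$$

*Proof* If (8) holds, apply it to $x=\Pi_Ka$ and $y=\Pi_Kb$. By (5), ‖x − y‖ ≤ M‖a − b‖.

Conversely, let Λ ≤ M. Fix x ≠ y and put

$$v=\frac{x-y}{\|x-y\|},\qquad \omega(a)=\langle Ja,v\rangle,\qquad m=\frac{\|x-y\|^2}{\langle Jx-Jy,x-y\rangle}.$$

By (4), s ↦ ω(y + sv) is an increasing bijection of ℝ with a Lipschitz inverse g. The mean slope of g on [ω(y), ω(x)] is m. Since g is absolutely continuous, there is τ ≠ 0 at which g is differentiable and g′(τ) ≥ m.

For t ≠ 0, consider the line $K_t=ty+\mathbb Rv$. Lemma 1 and the homogeneity of J give

$$\Pi_{K_t}b=ty+t\,g(\omega(b)/t)\,v.$$

Given a with ω(a) ≠ 0, choose t = ω(a)/τ. As b → a,

$$M\|b-a\|\ge\|\Pi_{K_t}b-\Pi_{K_t}a\|=(g'(\tau)+o(1))\,|\omega(b)-\omega(a)|.$$

Thus, along any segment parametrized by length, the Dini derivatives of the continuous function ω are bounded in absolute value by M/m outside its zero set. So ω is (M/m)-Lipschitz on the closure of each interval on which it does not vanish. Splitting a segment at its first and last zero shows that ω is (M/m)-Lipschitz on X. This is (8). □

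**Corollary 1** *We have Lip(J) ≤ Λ ≤ Lip(J)/c. If Λ < ∞, then X is isomorphic to a Hilbert space. Moreover, Λ = 1 if and only if X is a Hilbert space.*

*Proof* The first inequality is (8) with y = 0, and the second follows from (4) and (5). If Λ < ∞, Lemma 3 applies to J.

Suppose that Λ = 1. Then Lip(J) ≤ 1, while (8) with a = x − y and b = 0 gives ⟨Jx − Jy, x − y⟩ ≥ ‖x − y‖². Hence equality holds. The derivative of t ↦ ‖x + ty‖² is therefore 2⟨Jx,y⟩ + 2t‖y‖², which yields the parallelogram law. The converse is standard. □

We turn to the iterates. The next estimate is inequality (19) of [6] with one more term retained. Put κ = (c − μ)/2 and

$$\beta_n(u)=\langle Jf(x_n)-Jz_n,\ x_{n+1}-u\rangle.$$

**Lemma 6** *Let Assumption 1 hold. For all large n, and for all n if λ₀L ≤ μ, every u ∈ C satisfies*

$$\varphi(x_{n+1},u)\le\varphi(x_n,u)-\kappa d_n+2\lambda_n\langle F(y_n),u-y_n\rangle+2\alpha_n\beta_n(u). \tag{9}$$

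*For u ∈ S and the same n, the term containing F is nonpositive and φ(z_n,u) ≤ φ(x_n,u). Moreover,*

$$\limsup_n\sqrt{\varphi(x_n,u)}\le\frac{\|f(0)\|+2\|u\|}{1-k}\qquad(u\in S). \tag{10}$$

*In particular, {x_n}, {y_n} and {z_n} are bounded.*

*Proof* By Lemma 1, C ⊂ T_n. Lemma 1 and (3) then give

$$\varphi(z_n,u)\le\varphi(x_n,u)-\varphi(x_n,z_n)+2\lambda_n\langle F(y_n),u-z_n\rangle.$$

Since z_n ∈ T_n, identity (3) also gives

$$\varphi(x_n,z_n)\ge\varphi(x_n,y_n)+\varphi(y_n,z_n)-2\lambda_n\langle F(x_n),z_n-y_n\rangle.$$

Combining these with (2) and Step 3, we get

$$\varphi(z_n,u)\le\varphi(x_n,u)-\Big(c-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)d_n+2\lambda_n\langle F(y_n),u-y_n\rangle.$$

The ratio λ_n/λ_{n+1} tends to 1, and equals 1 if λ₀L ≤ μ. By (3), φ(x_{n+1},u) ≤ φ(z_n,u) + 2α_nβ_n(u). This proves (9). For u ∈ S, the term containing F is nonpositive by Lemma 2.

Let u ∈ S, write φ_n = φ(x_n,u), and let ρ be the right-hand side of (10). Since $\|x_n\|\le\sqrt{\varphi_n}+\|u\|$,

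$$V(Jf(x_n),u)\le\big(k\sqrt{\varphi_n}+(1-k)\rho\big)^2\le k\varphi_n+(1-k)\rho^2.$$

By convexity of V, for large n,

$$\varphi_{n+1}\le(1-(1-k)\alpha_n)\varphi_n+(1-k)\alpha_n\rho^2.$$

This gives (10). Boundedness of {y_n} follows because $P_C$ is Lipschitz. □

We shall also use

$$\|x_{n+1}-z_n\|\le\frac{\alpha_n}{c}\,\|Jf(x_n)-Jz_n\|. \tag{11}$$

The following lemma is a variant of Maingé's subsequence argument [15].

**Lemma 7** *Let Assumption 1 hold, and let u ∈ S and ρ > 0. Suppose that*

$$\limsup_i\ \langle Jf(x_{n_i})-Jx_{n_i},\ x_{n_i}-u\rangle<0$$

*for every subsequence that converges weakly to a point of S and satisfies $\varphi(x_{n_i},u)\ge\rho$. Then limsup φ(x_n,u) ≤ ρ.*

*Proof* Write φ_n = φ(x_n,u). We claim that there is γ > 0 such that, for all large n,

$$\varphi_n\ge\rho\quad\Longrightarrow\quad\varphi_{n+1}\le\varphi_n-\gamma\alpha_n.$$

Otherwise (9) gives a subsequence with $\varphi_{n_i}\ge\rho$ and

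$$\kappa d_{n_i}-2\alpha_{n_i}\beta_{n_i}(u)<\alpha_{n_i}/i.$$

Since β_n(u) is bounded, $d_{n_i}\to0$. Also $\liminf\beta_{n_i}(u)\ge0$. We may assume that $x_{n_i}\rightharpoonup\bar x$. Then $y_{n_i}\rightharpoonup\bar x$, so $\bar x\in C$.

For y ∈ C, monotonicity on C and Lemma 1 give

$$\langle F(y),y-y_n\rangle\ge\langle F(y_n)-F(x_n),y-y_n\rangle+\lambda_n^{-1}\langle Jx_n-Jy_n,y-y_n\rangle.$$

The right-hand side tends to zero along the subsequence, so $\bar x\in S$ by Lemma 2. By (11) and the uniform continuity of J,

$$\beta_{n_i}(u)-\langle Jf(x_{n_i})-Jx_{n_i},x_{n_i}-u\rangle\to0.$$

This contradicts the hypothesis and proves the claim.

As Σα_n = ∞, the claim shows that φ_n < ρ infinitely often. By (9), φ_{n+1} ≤ φ_n + O(α_n). Together with the claim, this gives limsup φ_n ≤ ρ. □

**Theorem 1** *Let Assumption 1 hold and kΛ < 1. Then (6) has a unique solution u, and x_n → u strongly for every x₀.*

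*Proof* The map $\Pi_Sf$ is a contraction, so u exists and is unique. By Lemma 5,

$$\langle Jf(x)-Jf(u),x-u\rangle\le k\Lambda\,\langle Jx-Ju,x-u\rangle.$$

Hence, by (4),

$$\langle Jf(x)-Jx,x-u\rangle\le-\tfrac12(1-k\Lambda)\varphi(x,u)+\langle Jf(u)-Ju,x-u\rangle.$$

Along a sequence converging weakly to a point of S, the last term has a nonpositive limit by Lemma 1. So Lemma 7 applies for every ρ > 0, and (2) completes the proof. □

We now show that the bound on k cannot be raised in any space.

**Theorem 2** *Let k ∈ (0,1) and kΛ > 1. There are a problem satisfying Assumption 1(a), a k-contraction f and a number ᾱ > 0 with the following property. Equation (6) has two distinct solutions, and for all parameters as in Assumption 1(b) with sup α_n ≤ ᾱ, each of them is the limit of a trajectory of Algorithm B.*

*Proof* Choose K, a, b and ε > 0 such that $\bar x=\Pi_Ka$ and $\bar y=\Pi_Kb$ satisfy

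$$0<\|a-b\|\le k(\|\bar x-\bar y\|-2\varepsilon).$$

Take C = K and F = 0. Then S = K, and $z_n=y_n=\Pi_Kx_n$ by Lemma 1. Define

$$f(x)=b+\min\Big\{1,\ \frac{(\|x-\bar y\|-\varepsilon)_+}{\|\bar x-\bar y\|-2\varepsilon}\Big\}(a-b).$$

This k-contraction equals a on the closed ε-ball about $\bar x$ and equals b on the closed ε-ball about $\bar y$. So both points solve (6). Choose ᾱ with

$$\bar\alpha\max\{\|Ja-J\bar x\|,\|Jb-J\bar y\|\}\le c\varepsilon.$$

Start at $x_0=\bar x$. Lemma 1 shows that $P_K$ maps the segment $[J\bar x,Ja]$ to $\bar x$. By induction and (11),

$$z_n=\bar x,\qquad f(x_n)=a,\qquad Jx_{n+1}=J\bar x+\alpha_n(Ja-J\bar x).$$

Thus $x_n\to\bar x$. The trajectory starting at $\bar y$ converges to $\bar y$ in the same way. □

Theorem 2 leaves open whether each trajectory still converges to some point. For C² norms in dimension at least three, convergence itself fails above the same threshold. We construct a whole segment of solutions of (6), and use a very flat operator F to sweep the iterates back and forth along it. Oscillating trajectories of other first-order methods were constructed by Bolte and Pauwels [16].

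**Theorem 3** *Let k ∈ (0,1), and suppose that one of the following holds:*

(i) *dim X ≥ 3, the norm is C² away from the origin on every finite-dimensional subspace, and kΛ > 1;*

(ii) *X is an L_p space with 1 < p < 2 and dim X ≥ 2.*

*Then there are a parallelogram C ⊂ X and a k-contraction f with the following property. For all parameters satisfying Assumption 1(b), there is an operator F, monotone and Lipschitz on X, such that S is an edge of C and both endpoints of S are norm cluster points of every trajectory of Algorithm B. In particular, no trajectory converges weakly.*

*Proof* *Step 1: two points with different curvature.* For a finite-dimensional subspace E, let $H_a$ denote the Hessian at a of ½‖·‖² restricted to E. We first find

- a subspace E and a two-dimensional subspace W ⊂ E,
- points a, w ∈ E near which this restriction is C²,
- unit vectors h ∈ E and v ∈ W,

such that

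$$kH_a(h,v)>\sup\{H_w(v,y):y\in W,\ \|y\|\le1\}. \tag{12}$$

In case (i), inequality (8) fails for M = 1/k. So there are a₁ ≠ a₂ and x ≠ y such that, with h = (a₁ − a₂)/‖a₁ − a₂‖ and v = (x − y)/‖x − y‖,

$$k\,\frac{\langle Ja_1-Ja_2,v\rangle}{\|a_1-a_2\|}>\frac{\langle Jx-Jy,v\rangle}{\|x-y\|}.$$

After small translations, neither segment [a₁,a₂] nor [x,y] contains 0. Let E contain these four points and have dimension at least three. The mean value theorem gives nonzero a, w ∈ E with $kH_a(h,v)>H_w(v,v)$.

Choose 0 ≠ v₁ ∈ E with $\langle Jv,v_1\rangle=H_w(v,v_1)=0$, and put W = span{v,v₁}. For y ∈ W we have $H_w(v,y)=\langle Jv,y\rangle H_w(v,v)$. This proves (12).

In case (ii), let E = W be an isometric copy of the two-dimensional ℓ_p. Take w = (1,1), h = v = (0,1) and a = (1,t) with t > 0. Then $H_a(h,v)\ge(p-1)t^{p-2}$, so (12) holds for small t.

*Step 2: alignment.* Condition (12) is stable under small changes of a and w in E. It is also unchanged when a is multiplied by a nonzero real number. By (4), the Hessians are positive definite.

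Moving w along v, we arrange that ⟨Jw,v⟩ ≠ 0. The map $y\mapsto J(a+y)|_W$ from W to W* is open near 0. So, after moving a, we may assume that ⟨Ja,v⟩ ≠ 0 and that $Ja|_W$ is not a multiple of $Jw|_W$. Now rescale a so that ⟨Ja − Jw, v⟩ = 0. The functional $(Ja-Jw)|_W$ is nonzero, so there is v′ ∈ W with

$$\langle Ja-Jw,v'\rangle=2.$$

Choose ζ ∈ X* with ⟨ζ,v⟩ = 0 and ⟨ζ,v′⟩ = 1, and put r(x) = ⟨ζ, x − w⟩.

*Step 3: the contraction.* By the implicit function theorem there is a C¹ function Θ(x,t), defined near (w,0) in (w + W) × ℝ, such that Θ(w,0) = 0 and

$$\langle J(a+\Theta(x,t)h),v\rangle=\langle Jx,v\rangle+t.$$

Its x-derivative at (w,0) is $H_w(v,\cdot)/H_a(h,v)$, whose norm on W is less than k by (12). On a convex neighbourhood of (w,0) we thus have $\|\partial_x\Theta\|\le k'<k$ and $|\partial_t\Theta|\le K'$ for some constants k′ and K′. Fix ε ∈ (0,1) with k′ + K′ε‖ζ‖ ≤ k.

For small ℓ ∈ (0,1/2), put

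$$C=\{w+sv+rv':|s|\le\ell,\ 0\le r\le\ell\},\qquad r_j=2^{-j}\ell\quad(j\ge0).$$

Define χ on [0,ℓ] by χ(0) = 0, $\chi(r_j)=(-1)^jr_j/3$, and linear interpolation. It is 1-Lipschitz. Hence θ(x) = Θ(x, εχ(r(x))) is k-Lipschitz on C. Extend θ to a k-Lipschitz real function on X by McShane's formula, and put

$$f(x)=a+\theta(x)h,\qquad G(x)=Jf(x)-Jx.$$

Then f is a k-contraction. If ℓ is small enough, every x ∈ C satisfies

$$\langle G(x),v\rangle=\varepsilon\chi(r(x)),\qquad\langle G(x),v'\rangle\ge1.$$

For j ≥ 1, put $u_j=w+(-1)^j\ell v+r_jv'$. If x = w + sv + rv′ ∈ C, r ≤ r_j and x ≠ u_j, then

$$\langle G(x),x-u_j\rangle\le-\frac{\varepsilon r_j}{3}\,|s-(-1)^j\ell|-(1-2\varepsilon\ell)(r_j-r)<0. \tag{13}$$

*Step 4: the operator.* Let

$$F(x)=\sum_{j\ge1}\delta_j\,(r(x)-r_j)_+\,\zeta,$$

where the numbers δ_j > 0 will be chosen subject to $\lambda_0\|\zeta\|^2\sum_j\delta_j\le\mu$. This operator is monotone and (μ/λ₀)-Lipschitz, so λ_n = λ₀ for all n. Its solution set is S = {w + sv : |s| ≤ ℓ}.

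By Lemma 6 with u = w, there is a bounded set B, independent of {δ_j} and x₀, which contains x_n and z_n for all large n. We consider only such n. Choose M, also independent of {δ_j} and x₀, that bounds φ(x_n,u) and |β_n(u)| for these n and all u ∈ C.

Put $\Delta_j=\sum_{i>j}\delta_i$. Distinguishing the cases r(y) ≥ r_j and r(y) < r_j, we find that

$$\langle F(y),u_j-y\rangle\le-\delta_j(r(y)-r_j)_+^2+\ell^2\Delta_j\qquad(y\in C).$$

With $D_n=\kappa d_n+2\lambda_0\delta_j(r(y_n)-r_j)_+^2$, inequality (9) gives

$$\varphi(x_{n+1},u_j)-\varphi(x_n,u_j)\le-D_n+2\alpha_n\beta_n(u_j)+2\lambda_0\ell^2\Delta_j. \tag{14}$$

*Step 5: choice of the δ_j.* Suppose that δ₁,…,δ_j have been chosen. By (13) and compactness, there is γ_j > 0 such that

$$\langle G(y),y-u_j\rangle\le-2\gamma_j\quad\text{if } y\in C,\ \ r(y)\le r_j+\gamma_j,\ \ \|y-u_j\|\ge r_j/2.$$

By (11) and the uniform continuity of J on bounded sets, the difference $\beta_n(u_j)-\langle G(y_n),y_n-u_j\rangle$ is bounded by a function of d_n + α_n that tends to zero with its argument. This function does not depend on F or x₀. Hence there is ε_j > 0, independent of x₀ and of the later δ_i, such that

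$$\alpha_n\le\varepsilon_j,\quad D_n\le\varepsilon_j,\quad\|x_n-u_j\|\ge r_j\quad\Longrightarrow\quad\beta_n(u_j)\le-\gamma_j.$$

Choose m_j ≥ j so that α_n ≤ ε_j and 2α_n(M + γ_j) ≤ ε_j for all n ≥ m_j. Whether or not D_n ≤ ε_j, we then have

$$-D_n+2\alpha_n\beta_n(u_j)\le-2\gamma_j\alpha_n\quad\text{if } n\ge m_j\text{ and }\|x_n-u_j\|\ge r_j. \tag{15}$$

Choose N_j ≥ m_j with $2\gamma_j\sum_{n=m_j}^{N_j}\alpha_n>M+1$. For every i > j, impose the condition

$$2\lambda_0\ell^2(N_j+1)\,\delta_i\le2^{-i}.$$

Impose also $\lambda_0\|\zeta\|^2\delta_i\le2^{-i}\mu$ for every i ≥ 1. Each δ_i is subject to finitely many positive upper bounds, so the recursion defines F.

Now take any trajectory, and any j so large that x_n, z_n ∈ B for n ≥ j. If ‖x_n − u_j‖ ≥ r_j for all n ∈ [m_j,N_j], summing (14) and using (15) gives

$$\varphi(x_{N_j+1},u_j)<M-(M+1)+1=0,$$

which is impossible. So some x_n with n ≥ j lies within r_j of u_j. Since $u_{2j}\to w+\ell v$ and $u_{2j+1}\to w-\ell v$, the proof is complete. □

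Finally, we bound the size of the failure in L_p. Put

$$\operatorname{osc}(x_n)=\lim_{N\to\infty}\ \sup_{m,n\ge N}\|x_m-x_n\|.$$

The proof compares the iteration with one whose anchor is frozen, as in Suzuki [8].

**Theorem 4** *Let X be an L_p space with 1 < p < 2, and let Assumption 1 hold with k ≤ 1/2. Put R = ‖f(0)‖ + dist(0,S) and Ω = osc(x_n). There is a constant A, depending only on p, such that*

$$\Omega\le(2A)^{1/(2-p)}\,R\,k^{(p-1)/(2-p)} \tag{16}$$

*and*

$$\limsup_m\|x_m-\Pi_Sf(x_m)\|\le\Omega+AR^{2-p}(k\Omega)^{p-1}. \tag{17}$$

*Proof* If R = 0, then x_n → 0 by (10) and both assertions hold. Let R > 0.

Fix a ∈ X, and put $u=\Pi_Sa$, η = limsup ‖Jf(x_n) − Ja‖ and $q_n=\langle Jx_n-Ju,x_n-u\rangle$. By (4),

$$\langle Jf(x_n)-Jx_n,x_n-u\rangle\le(\eta+o(1))\sqrt{q_n/c}-q_n+\langle Ja-Ju,x_n-u\rangle.$$

The sequence q_n is bounded, and q_n ≥ φ(x_n,u)/2. In view of Lemma 1, Lemma 7 applies for every ρ > 2η²/c. Therefore

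$$\limsup_n\|x_n-\Pi_Sa\|\le\sqrt2\,\eta/c. \tag{18}$$

In L_p we have $Jx=\|x\|^{2-p}j(x)$, where $j(x)=|x|^{p-1}\operatorname{sgn}x$. The corresponding scalar inequality gives $\|j(x)-j(y)\|\le2^{2-p}\|x-y\|^{p-1}$. For ‖y‖ ≤ ‖x‖ ≤ ρ, it follows that

$$\|Jx-Jy\|\le\|x\|^{2-p}\|j(x)-j(y)\|+\|x\|-\|y\|\le4\rho^{2-p}\|x-y\|^{p-1}.$$

Applying (10) to the point of S of least norm shows that ‖f(x_n)‖ ≤ 3R for large n. Taking a = f(x_m) in (18), we obtain

$$\limsup_m\ \limsup_n\|x_n-\Pi_Sf(x_m)\|\le AR^{2-p}(k\Omega)^{p-1},\qquad A=\frac{4\sqrt2\cdot3^{2-p}}{p-1}.$$

The triangle inequality gives (17). It also gives $\Omega\le2AR^{2-p}(k\Omega)^{p-1}$, which is (16). □

*Remark 1* A moving anchor remains available if it is Lipschitz as a map into the dual. Replace Jf in Algorithm B by a map g : X → X* with Lipschitz constant k < c. Lemmas 6 and 7 use only the growth bound ‖g(x)‖ ≤ k‖x‖ + ‖g(0)‖. The map $P_Sg$ is a (k/c)-contraction, and by (4),

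$$\langle g(x)-g(u),x-u\rangle\le(k/c)\langle Jx-Ju,x-u\rangle.$$

The proof of Theorem 1 then gives strong convergence to the fixed point of $P_Sg$.

## 4 Examples

**Example 4.1** The threshold can lie strictly between 0 and 1. On ℝ^d with d ≥ 3, let

$$\|x\|^2=\|x\|_2^2+\|x\|_4^2.$$

Away from the origin this norm is smooth, and the Hessian of ½‖·‖² lies between I and 4I. So J is Lipschitz and strongly monotone. The parallelogram law fails for two coordinate vectors, and Corollary 1 gives 1 < Λ < ∞. Under Assumption 1, every trajectory converges if k < 1/Λ. For 1/Λ < k < 1, Theorem 3 gives a problem on which none does.

**Example 4.2** The order in (16) is attained. Let X be ℓ_p or L_p[0,1], with 1 < p < 2, and let k ≤ 1/2. Let Y consist of the vectors whose first coordinate vanishes, or of the functions that vanish on [0,1/2], respectively. Let P be the natural norm-one projection onto Y, and let e be a unit vector with Pe = 0.

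Consider any problem satisfying Assumption 1(a) with S = Y. One choice is C = Y and F = 0. In ℓ_p, another is C = X and F(x) = (x₁,0,0,…).

Composing the map of Lemma 4 with the radial retraction, we obtain a K-Lipschitz retraction Q of Y onto its unit sphere, with K ≥ 1. Since Q(−Qy) = −Qy,

$$2=\|Qy-Q(-Qy)\|\le K\|y+Qy\|\qquad(y\in Y). \tag{19}$$

Put

$$t=(k/K)^{1/(2-p)},\qquad r=(1+t^p)^{(2-p)/p}\,t^{p-1},\qquad f(x)=e-t\,Q(Px/r).$$

The Lipschitz constant of f is at most $Kt/r\le Kt^{2-p}=k$. Also R = ‖f(0)‖ ∈ [1,2].

For a unit vector y ∈ Y, the functionals J(e + ty) and J(ry) agree on Y. So $\Pi_Y(e+ty)=ry$ by Lemma 1, and hence $\Pi_Sf(x)=-rQ(Px/r)$. By (19), every x ∈ X satisfies

$$\|x-\Pi_Sf(x)\|\ge\|Px+rQ(Px/r)\|\ge\frac{2r}{K}\ge2K^{-1/(2-p)}\,k^{(p-1)/(2-p)}. \tag{20}$$

Thus (6) has no solution, and it has no approximate solutions of arbitrarily small error. No algorithm can therefore satisfy the usual conclusion of a viscosity theorem for these data.

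For any trajectory of Algorithm B, write $\Omega=\sigma k^{(p-1)/(2-p)}$. Inequalities (17) and (20) give

$$2K^{-1/(2-p)}\le\sigma+2^{2-p}A\,\sigma^{p-1}.$$

So σ is bounded below by a positive constant depending only on X. Together with (16), this shows that

$$\operatorname{osc}(x_n)\asymp k^{(p-1)/(2-p)}.$$

The implied constants are independent of k, of the starting point and of the parameters in Assumption 1(b).

## 5 Conclusions

Under Assumption 1, the constant anchor of [6] can be replaced by an arbitrary k-contraction when k < 1/Λ. In every 2-uniformly convex, uniformly smooth space, the resulting theorem is false when k > 1/Λ. The full Hilbert space theorem thus holds only in Hilbert spaces. In spaces not isomorphic to a Hilbert space it fails for every k > 0.

Two points are not settled here. One is the endpoint kΛ = 1. The other concerns spaces outside Theorem 3, for which we prove that the limit can depend on the starting point, but not that trajectories can diverge for every k > 1/Λ.
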